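# The Robust Gittins Index Policy under Model Mismatches: A Tight 3/4 Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition laws of a Markovian bandit are known only up to uncertainty sets, the standard response is to rank the arms by their worst-case Gittins indices. This policy is known to be suboptimal, and, to our knowledge, no uniform bound on its loss has been proved. We determine its worst-case ratio when nature perturbs each arm separately: the ratio is exactly 3/4. We then consider a nature that observes all arms and coordinates its perturbations. Coordination is strictly harmful, and lowers the ratio to a constant between 0.408 and 0.720. The exact constant 3/4 is recovered against this stronger nature in two regimes: when only the first pull of each arm is uncertain, and in the limit of many short-lived arms. The proofs use a proxy comparison resembling one developed for robust mean-field games.

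## 1 Introduction

The Gittins index theorem (Gittins, 1979) reduces a control problem over $N$ independent Markovian arms to $N$ single-arm stopping problems. It requires exact transition laws. When these laws are estimated, it is natural to optimize against the worst model in an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). Doing so in each stopping problem gives the *robust Gittins index* (Kim and Lim, 2016; Caro and Das Gupta, 2022; Cohen and Treetanthiploet, 2022).

The resulting policy is not optimal, because the worst model for one arm depends on the other arms. The exact robust dynamic program has a state space exponential in $N$. This leaves a basic question:

*What fraction of the optimal robust value does the robust Gittins index policy always secure?*

Our interest in this question is motivated by the study of robust mean-field games by Wang (2026). That work solves a single-agent robust problem against a frozen field, and compares the $N$-agent system with a decoupled proxy. Its Theorem 2 shows that nature can defeat the comparison by manipulating the other agents, so closeness to the proxy is imposed as an assumption. In a bandit, the analogue of the field is the price of time set by the competing arms. We construct a proxy from nature's own behavior and bound its value directly, so the two systems need not be close. We obtain the following results.

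**The exact ratio against a decoupled nature.** If the model of each arm depends only on that arm's history, the worst-case ratio is exactly $3/4$. The guarantee holds for every number of arms, discount factor and family of uncertainty sets.

**Constant bounds against a coupled nature.** If nature sees all arms, the policy still secures more than $0.408$ of the optimum. A counterexample reminiscent of Wang's mechanism shows that the ratio can fall below $0.720$. We do not determine the exact constant in this general case.

**Two regimes in which coupling does not change the ratio.** The constant is again $3/4$ when uncertainty is confined to first pulls, as in Pandora's box, and in the large-population limit.

## 2 Related Work

**Robust bandits.** Caro and Das Gupta (2022) and Kim and Lim (2016) define robust indices for a nature that sees the joint state, and show that the index policy is suboptimal. Kim and Lim also derive instance-dependent performance bounds from dynamic programming duality. Cohen and Treetanthiploet (2022) work with products of arm-wise sets of measures, which correspond to our decoupled nature, and prove optimality under a relaxed criterion. Related indices appear for multiple priors (Li, 2019) and dynamic risk measures (Malekipirbazari and Çavuş, 2024). Chen and Urgun (2026) obtain an index theorem from axioms that evaluate ambiguity within each project separately, whereas we evaluate the worst case of the total reward. We know of no constant-factor guarantee for the index policy under this criterion.

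**Small perturbations.** Gupta et al. (2019) and Moseley et al. (2025) modify index policies to tolerate small model errors. Our ratios do not depend on the size of the uncertainty sets.

**Robust mean-field games.** Finite-population approximations under model uncertainty are studied by Langner et al. (2024), Liang et al. (2026) and Wang (2026). These works do not consider index policies.

**Techniques.** We use the retirement problem and Lagrangian bound of Whittle (1980, 1988). We also use the prevailing charges of Weber (1992), which Cohen and Treetanthiploet first carried over to nonlinear expectations. The proxy in Theorem 4 is inspired by decoupled tangent sequences (de la Peña and Giné, 1999). The factors $1-1/e$ come from the estimate behind the correlation gap (Agrawal et al., 2012).

## 3 Preliminaries

There are $N$ arms and a discount factor $\gamma\in(0,1)$. Arm $i$ has a finite state space $\mathcal S_i$ and an initial state $s_0^i$. At each time $t\ge0$, a policy $\pi$ pulls one arm $i_t$. The policy may be randomized and history-dependent. The pulled arm pays $r_t$ and changes state, and the other arms stay frozen. The payoff is
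$$J=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r_t .$$
Throughout, $\gamma^\infty=0$ and $0\log0=0$.

## 4 Robust Markovian Bandits

Each state $s\in\mathcal S_i$ carries a nonempty compact uncertainty set
$$\mathfrak P_i(s)\subseteq[0,\bar r]\times\Delta(\mathcal S_i).$$
When arm $i$ is pulled in state $s$, nature picks $(r,p)\in\mathfrak P_i(s)$. The arm pays $r$ and moves according to $p$. Penalized models are included by adding nature's penalty to $r$.

**Definition 1.** A *coupled nature* $q\in\mathcal Q^c$ chooses $(r,p)$ as a function of the pulled arm and the entire history. A *decoupled nature* $q\in\mathcal Q^d\subseteq\mathcal Q^c$ uses only the state history of the pulled arm. A *stationary* nature uses only that arm's current state.

Write $J(\pi,q)$ for the payoff, and set
$$V^c=\sup_\pi\inf_{q\in\mathcal Q^c}J(\pi,q),\qquad V^d=\sup_\pi\inf_{q\in\mathcal Q^d}J(\pi,q),\qquad \bar V=\inf_{q\in\mathcal Q^d}\sup_\pi J(\pi,q).$$
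The last quantity is the worst-case value of a planner who is told the model.

Freeze a price $x$ per pull. The robust surplus $\sigma_i(\cdot,x)$ is the unique solution of the $\gamma$-contractive equation
$$\sigma_i(s,x)=\max\{0,Q_i(s,x)\},\qquad Q_i(s,x)=\min_{(r,p)\in\mathfrak P_i(s)}\big[(1-\gamma)(r-x)+\gamma\langle p,\sigma_i(\cdot,x)\rangle\big].$$
Value iteration shows that $\sigma_i(s,\cdot)$ is nonincreasing and 1-Lipschitz. Thus $Q_i(s,\cdot)$ is continuous and strictly decreasing. It also satisfies $Q_i(s,0)\ge0\ge Q_i(s,\bar r)$.

**Definition 2.** The *robust Gittins index* $\nu_i(s)\in[0,\bar r]$ is the zero of $Q_i(s,\cdot)$. An *index policy* $\pi^\star$ always pulls an arm of largest index, with arbitrary tie-breaking.

We also use the Lagrangian bound
$$U=\min_{x\ge0}\Big[x+\sum_i\sigma_i(s_0^i,x)\Big].$$
Lemma 1 gives $V^c\le V^d\le\bar V\le U$.

The worst-case ratio $\rho^d$ is the infimum of $J(\pi^\star,q)/V^d$ over all instances with $V^d>0$, all index policies and all $q\in\mathcal Q^d$. The ratio $\rho^c$ is defined likewise from $V^c$ and $\mathcal Q^c$.

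## 5 The Worst-Case Ratio against a Decoupled Nature

**Theorem 1.** *For every instance, every index policy and every $q\in\mathcal Q^d$,*
$$J(\pi^\star,q)\ \ge\ \max\Big\{\tfrac34\,\bar V,\ \big(1-\tfrac1e\big)U\Big\}.$$
*For every $\varepsilon>0$, some two-arm instance with $V^c>0$ has a stationary $q$ such that $J(\pi^\star,q)\le(\frac34+\varepsilon)V^c$ for every index policy. Consequently $\rho^d=3/4$.*

The proof splits the payoff into the price of time and the slack that nature concedes by departing from the single-arm worst case. For each price level, we build a proxy nature that concedes slack only above that level. Every such proxy has optimal value at least $\bar V$. Averaging over the distribution function $G$ of the price gives
$$J(\pi^\star,q)\ge\int_0^{\bar V}(1-G+G^2),$$
and the integrand is at least $3/4$.

**Remark 1.** If nature is restricted to stationary models, the optimal max-min value may exceed $\bar V$. It is still at most $U$ by Lemma 1, so the index policy secures at least $1-1/e$ of it.

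## 6 Guarantees against a Coupled Nature

### 6.1 Hardness of coupling

A coupled nature can wait until the index policy has sampled every arm, and then choose all of their models together. This breaks the guarantee of Theorem 1.

**Theorem 2.** *With $\gamma_{\rm E}$ denoting Euler's constant, $\rho^c\le1-\frac12e^{-\gamma_{\rm E}}<0.720$.*

The damage is nevertheless bounded, with no additional assumption.

**Theorem 3.** *For every instance, every index policy and every $q\in\mathcal Q^c$,*
$$J(\pi^\star,q)\ge\big(1-e^{-1}-e^{-3/2}\big)\,U .$$
*In particular, $\rho^c>0.408$.*

### 6.2 Uncertainty at the first pull

**Assumption 1.** No arm can return to its initial state, and $\mathfrak P_i(s)$ is a singleton for $s\ne s_0^i$.

This covers arms whose type is drawn from an ambiguous prior and revealed at the first pull.

**Theorem 4.** *Under Assumption 1, $J(\pi^\star,q)\ge\frac34\bar V$ for every $q\in\mathcal Q^c$. The constant cannot be improved, even with $V^c$ in place of $\bar V$.*

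**Remark 2.** Theorems 1, 3 and 4 use nonnegative rewards only to ensure that the variable $R$ of Appendix A is nonnegative. They therefore also hold for signed rewards if some arm pays zero forever. This includes the discounted Pandora's box problem with inspection costs and ambiguous prizes.

### 6.3 Large populations

**Assumption 2.** Each arm has an absorbing state with reward zero. From every state and under every nature, the arm reaches it within $T$ pulls in expectation.

**Theorem 5.** *Under Assumption 2, for every $N$ and every $q\in\mathcal Q^c$,*
$$J(\pi^\star,q)\ge\tfrac34\bar V-4\bar r\,\big(T^2\log(1/\gamma)\big)^{1/3}.$$
*No larger constant is valid with an error that vanishes as $\gamma\to1$ for each fixed $T$ and $\bar r$, even with $V^c$ in place of $\bar V$.*

The relevant regime is $\gamma\to1$ with $N$ of order at least $1/(1-\gamma)$, so that each arm is negligible. The arms may all be different. No mixing or contraction condition is placed on the population dynamics.

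## 7 Conclusion

The robust Gittins index policy loses at most one quarter of the optimal value when the arms are misspecified separately, and this bound is tight. The same constant holds against a coordinating nature for first-pull uncertainty and in the large-population limit. In general, coordination causes a further, bounded loss. The exact value of $\rho^c\in(0.408,0.720)$ remains open.

## Appendix A. Robust Dynamic Programming and Proxy Comparison

We write $\mathbb E_t$ for expectation given the history and both players' choices at time $t$.

### A.1 Charges and slack

**Lemma 1.** *Some stationary $q$ satisfies $\sup_\pi J(\pi,q)\le U$. Hence $V^c\le V^d\le\bar V\le U$.*

*Proof.* Let $x$ attain $U$, and let nature always attain the minimum in $Q_i(s,x)$. Put $\Sigma_t=\sum_j\sigma_j(s_t^j,x)$. Since $\sigma_j\ge0$ and $\sigma_j\ge Q_j$, every policy satisfies
$$\Sigma_t\ge(1-\gamma)(r_t-x)+\gamma\,\mathbb E_t\Sigma_{t+1}.$$
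Telescoping gives $J\le x+\Sigma_0=U$. The other inequalities follow from $\mathcal Q^d\subseteq\mathcal Q^c$ and weak duality. ∎

The *charge* $m$ of an arm is the smallest index among the states it has visited, including the current one. Consider a pull with choice $(r,p)$ that takes the state and charge from $(s,m)$ to $(s',m')$. We drop the arm's label.

Put $z=\sigma(s,m)$ and $z'=\sigma(s',m')$. Then $z'=\sigma(s',m)$, because either $m'=m$ or both sides vanish. Since $m\le\nu(s)$, we also have $z=Q(s,m)$. Therefore the *slack* of the pull,
$$\ell:=(1-\gamma)(r-m)+\gamma\,\mathbb Ez'-z,\tag{1}$$
is nonnegative. Some choice has $\ell=0$, and we call such a choice *tight*.

For a price $x\ge0$, put
$$d=\sigma(s,x\wedge m)-\sigma(s,m)\in[0,(m-x)^+].$$
Initially $z=0$ and $d=\sigma(s_0,x)$. If $m>x$, then $d=Q(s,x)-z$, and the value after the pull is $d'=\sigma(s',x)-z'$. Bounding $Q(s,x)$ by its value at $(r,p)$ and using (1) gives
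$$d\le\ell+(1-\gamma)(m-x)+\gamma\,\mathbb Ed'\qquad\text{whenever }m>x.\tag{2}$$

Let $M_t$ and $\ell_t$ be the charge and slack of the pull at time $t$.

**Lemma 2.** *For every $\pi$ and every $q\in\mathcal Q^c$,*
$$J(\pi,q)\le\mathbb E\sum_t\gamma^t\big[(1-\gamma)M_t+\ell_t\big].$$
*For an index policy, equality holds, and $M_t=\max_jm_t^j$ is nonincreasing.*

*Proof.* Let $Z_t=\sum_jz_t^j$, so that $Z_0=0$. By (1),
$$(1-\gamma)r_t=(1-\gamma)M_t+\ell_t+Z_t-\gamma\,\mathbb E_tZ_{t+1}-(1-\gamma)\sum_{j\ne i_t}z_t^j .$$
Telescoping proves the inequality.

Under an index policy, we claim that every idle arm $j$ satisfies $\nu_j(s_t^j)=m_t^j\le M_t$. This holds at $t=0$. After a pull there are two cases.

- The pulled arm's index exceeds its charge. Its charge is then unchanged and its index is the unique largest one, so it is pulled again.
- Every arm's index equals its charge. An arm of largest charge is then pulled.

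The claim follows by induction. It gives $z_t^j=0$ for idle arms and $M_t=\max_jm_t^j$. Finally, charges never increase. ∎

For the play of an index policy, let $\zeta$ be an independent time with $\mathbb P(\zeta\ge t)=\gamma^t$. Define
$$R=M_\zeta,\qquad L=\sum_{t\le\zeta}\ell_t,\qquad\tau(y)=\#\{t:M_t>y\}.$$
Then $\{R\le y\}=\{\tau(y)\le\zeta\}$, and Lemma 2 gives
$$J(\pi^\star,q)=\mathbb E[R+L],\qquad G(y):=\mathbb P(R\le y)=\mathbb E\gamma^{\tau(y)}.\tag{3}$$

### A.2 The proxy

Fix $q\in\mathcal Q^d$. The arms' trajectories are then independent and can be sampled in advance. Let $m^i_{(k)}$ and $\ell^i_{(k)}$ be the charge and slack at pull number $k\ge0$ of arm $i$. Define
$$\tau_i(y)=\#\{k:m^i_{(k)}>y\},\qquad F^q(y)=\prod_i\mathbb E\gamma^{\tau_i(y)},$$
$$\bar L^q(x)=\sum_i\mathbb E\sum_k\gamma^k\ell^i_{(k)}\mathbf 1\{m^i_{(k)}>x\}.$$

**Lemma 3.** *For every $q\in\mathcal Q^d$ and $x\ge0$,*
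$$\bar V\le x+\int_x^\infty\big(1-F^q(y)\big)\,dy+\bar L^q(x).$$

*Proof.* Let $q^x$ follow $q$ on each arm while that arm's charge exceeds $x$, and make tight choices afterwards. This nature is decoupled. For $y\ge x$, it leaves the law of $\tau_i(y)$ unchanged.

Let any policy play against $q^x$. At most $\sum_i\tau_i(y)$ pulls have charge above $y$, so
$$(1-\gamma)\sum_t\gamma^t\mathbf 1\{M_t>y\}\le1-\gamma^{\sum_i\tau_i(y)}.$$
Integrate over $y\ge x$ and use $M_t\le x+(M_t-x)^+$. The charge term in Lemma 2 is then at most $x+\int_x^\infty(1-F^q)$.

Pull number $k$ of an arm occurs no earlier than time $k$, so the slack term is at most $\bar L^q(x)$. Since $\bar V\le\sup_\pi J(\pi,q^x)$, the lemma follows. ∎

**Lemma 4.** *Let $R\ge0$ be bounded, with distribution function $G$. Let $\Lambda\ge0$ be random, and let $\Phi$ be a random measurable function with values in $[0,1]$. Suppose that, for a constant $c\ge0$,*

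1. *$c\le R+\int_R^\infty(1-\Phi(y))\,dy+\Lambda$ almost surely;*
2. *$\mathbb E[\Phi(y);R\le y]\ge G(y)^2$ for all $y\ge0$.*

*Then $\mathbb E[R+\Lambda]\ge\frac34c$.*

*Proof.* On $\{R\le c\}$, condition 1 reads
$$\Lambda\ge\int_R^c\Phi-\int_c^\infty(1-\Phi).$$
For $y>c$, condition 2 gives $\mathbb E[1-\Phi(y);R\le c]\le G(y)-G(y)^2$. Taking expectations on $\{R\le c\}$ therefore yields
$$\mathbb E\Lambda\ge\int_0^cG^2-\int_c^\infty(G-G^2).$$
Adding $\mathbb ER=\int_0^\infty(1-G)$, we obtain
$$\mathbb E[R+\Lambda]\ge\int_0^c(1-G+G^2)+\int_c^\infty(1-G)^2\ge\tfrac34c.\qquad∎$$

## Appendix B. The Guarantee in Theorem 1

Fix $q\in\mathcal Q^d$. An index policy always pulls an arm of largest charge, so $\tau(y)=\sum_i\tau_i(y)$. Hence $G=F^q$.

**Step 1: collected slack.** Let $t_{i,k}\le\infty$ be the time of pull number $k$ of arm $i$. Every earlier pull has charge at least $m^i_{(k)}$. For every $x<m^i_{(k)}$, it follows that
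$$t_{i,k}\le k+\sum_{j\ne i}\tau_j(x).$$
By independence of the arms,
$$\mathbb E\big[\gamma^{t_{i,k}}\mid\text{trajectory of arm }i\big]\ \ge\ \gamma^k\sup_{x<m^i_{(k)}}G(x)\ =\ \gamma^k\int\mathbf 1\{x<m^i_{(k)}\}\,dG(x).$$
Multiply by $\ell^i_{(k)}$, take expectations and sum over $i$ and $k$. This gives $\mathbb EL\ge\mathbb E\bar L^q(R)$. By (3),
$$J(\pi^\star,q)\ge\mathbb E\big[R+\bar L^q(R)\big].\tag{4}$$

**Step 2: comparison with $\bar V$.** Apply Lemma 4 with $c=\bar V$, $\Phi=G$ and $\Lambda=\bar L^q(R)$. Condition 1 is Lemma 3 at $x=R$, and condition 2 holds with equality. By (4), $J(\pi^\star,q)\ge\frac34\bar V$.

**Step 3: comparison with $U$.** Iterate (2) along each arm until its charge is at most $x$, and sum over the arms. This gives
$$U-x\le\sum_i\sigma_i(s_0^i,x)\le\bar L^q(x)+\sum_i\int_x^\infty\big(1-\mathbb E\gamma^{\tau_i(y)}\big)dy\le\bar L^q(x)-\int_x^\infty\log G .$$
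Set $x=R$ and take expectations on $\{R\le U\}$. Since $\log G\le0$,
$$\mathbb E\bar L^q(R)\ge\int_0^UG+\int_0^\infty G\log G .$$
By (4),
$$J(\pi^\star,q)\ge\int_0^U(1+G\log G)+\int_U^\infty(1-G+G\log G).$$
The first integrand is at least $1-1/e$, and the second is nonnegative. Tightness of $3/4$ is proved in Appendix D.1. ∎

## Appendix C. Guarantees against a Coupled Nature

### C.1 Proof of Theorem 3

Assume $U>0$, since otherwise there is nothing to prove.

**Step 1: a potential.** For $b>0$ and $v\in[0,\infty)^N$, let
$$\phi_b(v)=b\Big(1-\prod_j(1-v_j/b)^+\Big)+\big(\max_jv_j-b\big)^+ .$$
Fix all coordinates except $v_i$. If one of them is at least $b$, then $\phi_b(v)=\max_jv_j$. Otherwise $\phi_b$ is affine on $[0,b]$ with slope in $[0,1]$, and equals $v_i$ for $v_i\ge b$. Thus $\phi_b$ is convex, nondecreasing and 1-Lipschitz in each coordinate. Moreover $\phi_b(0)=0$, and
$$b\big(1-e^{-\sum_jv_j/b}\big)\le\phi_b(v)\le\max\{b,\max_jv_j\}.$$

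**Step 2: one price level.** Fix $x\in[0,U)$ and $b\ge U-x$. Let $d_t$ be the vector of the quantities $d$ from Appendix A.1.

For $t<\tau(x)$, every coordinate of $d_t$ is at most $M_t-x$, and only the pulled coordinate changes. By (2), Step 1 and Jensen's inequality,
$$\phi_b(d_t)\le\ell_t+(1-\gamma)\max\{b,M_t-x\}+\gamma\,\mathbb E_t\phi_b(d_{t+1}).$$
We have $d_{\tau(x)}=0$ when $\tau(x)<\infty$. We also have $\sum_jd_0^j\ge U-x$ and $\max\{b,M_t-x\}\le b+(M_t-U)^+$.

Put $\Theta=\mathbb E[L+(R-U)^+]$. Telescoping up to $\tau(x)$ and dividing by $b$ gives
$$1-e^{-(U-x)/b}\le\Theta/b+1-G(x).\tag{5}$$

**Step 3: integration over prices.** Let $\mu=e^{-3/2}$. For $y\in(\mu,1]$, set
$$w(y)=\min\{1,\log(y/\mu)\},\qquad x=U(1-y),\qquad b=Uy/w(y).$$
Then $b\ge U-x$, and $\int dx/b=\int_\mu^1w(y)\,dy/y=1$. By (3), $J(\pi^\star,q)=\Theta+\int_0^U(1-G)$. Integrating (5) therefore gives
$$J(\pi^\star,q)\ge U\int_\mu^1\big(1-e^{-w(y)}\big)\,dy=U\big(1-e^{-1}-\mu\big).\qquad∎$$

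### C.2 The guarantee in Theorem 4

**Step 1: a random proxy.** If arm $i$ is first pulled by time $\zeta$, let $a_i$ be nature's choice at that pull. Otherwise let $a_i$ be a fixed tight choice.

Each value of $a=(a_i)$ specifies a decoupled nature. Only first pulls can have positive slack, so $\bar L^a(R)\le L$. Lemma 3 gives condition 1 of Lemma 4, with $c=\bar V$, $\Phi=F^a$ and $\Lambda=L$.

**Step 2: condition 2.** Fix $y$ and write $\tau=\tau(y)$. Once arm $i$ has been pulled, let $f_i$ be the mean of $\gamma^{\tau_i(y)}$ for that arm run alone, under the first choice nature made for it.

Set $D_t^i=1$ until arm $i$ has been pulled. Afterwards, let $D_t^i$ be the conditional mean of $\gamma^{\tau_i(y)}$ given the arm's own history, divided by $f_i$. Set $D_t^i=0$ if $f_i=0$, in which case $\tau=\infty$ almost surely.

Only one factor changes at a time, so $\prod_iD_t^i$ is a nonnegative supermartingale starting at 1. On $\{\tau<\infty\}$, its value at time $\tau$ is $\gamma^\tau/f$. Here $f$ is the product of $f_i$ over the arms with initial index above $y$, which are exactly the arms pulled before $\tau$. Optional stopping gives
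$$\mathbb E[\gamma^\tau/f;\tau<\infty]\le1.$$
On $\{\tau\le\zeta\}$ we have $F^a(y)=f$. By Cauchy–Schwarz,
$$\mathbb E[F^a(y);R\le y]=\mathbb E[\gamma^\tau f;\tau<\infty]\ge(\mathbb E\gamma^\tau)^2=G(y)^2 .$$
Lemma 4 and (3) finish the proof. Tightness is proved in Appendix D.1. ∎

### C.3 The guarantee in Theorem 5

Rescale so that $\bar r=1$, and put $\delta=\log(1/\gamma)$.

For an integer $K\ge1$, a *field* is a nondecreasing function $u:[0,1)\to\{0,1/K,\dots,1\}$ that is constant on each interval $[j/K,(j+1)/K)$. There are $\binom{2K}{K}\le4^K$ fields. Write
$$g_u(m)=\int_0^mu,\qquad\psi(v)=1-v+v\log v .$$

**Step 1: single arms against a frozen field.** Start arm $i$ at state $s$ with charge $m$. Let $h_i^u(s,m)$ be the infimum, over nature's single-arm strategies, of the undiscounted cost
$$\mathbb E\sum_k\big[\delta g_u(m^i_{(k)})+\ell^i_{(k)}\big].$$
The absorbing state has index zero. Tight choices therefore show that $0\le h_i^u\le\delta T$, and that $h_i^u(s,m)=0$ when $g_u(m)=0$. Put $H_t^u=\sum_ih_i^u(s_t^i,m_t^i)$.

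For any decoupled $q'$, Jensen's inequality gives $F^{q'}(y)\ge e^{-X(y)}$, where $X(y)=\delta\sum_i\mathbb E\tau_i(y)$. The tangent-line bound gives $1-e^{-X}\le\psi(u)+uX$. Also $\int u\tau_i=\sum_kg_u(m^i_{(k)})$. Apply Lemma 3 at $x=0$ and minimize over $q'$ arm by arm. For every field $u$, this yields
$$\bar V\le\int_0^1\psi(u(y))\,dy+H_0^u.\tag{6}$$

**Step 2: concentration over all fields.** Now let $\pi^\star$ play against $q\in\mathcal Q^c$. The dynamic programming inequality for $h_i^u$ gives
$$H_k^u\le\delta g_u(M_k)+\ell_k+\mathbb E_kH_{k+1}^u .$$
Summing over $k<t$,
$$H_0^u\le\sum_{k<t}\big[\delta g_u(M_k)+\ell_k\big]+H_t^u+Y_t^u,\qquad Y_t^u=\sum_{k<t}\big(\mathbb E_kH_{k+1}^u-H_{k+1}^u\big).\tag{7}$$

Each increment of the martingale $Y^u$ lies in a predictable interval of length $\delta T$. Let $\xi_t=\max_uY_t^u$, which is nonnegative because $Y^0\equiv0$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
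$$\mathbb E\xi_t\le\delta T\sqrt{(t/2)\log4^K}\le\delta T\sqrt{tK}.$$
Since $\mathbb E\zeta=\gamma/(1-\gamma)\le1/\delta$, we get $\mathbb E\xi_\zeta\le T\sqrt{\delta K}$.

**Step 3: matching the realized field.** Let $\Phi(y)=\gamma^{\tau(y)}$, and let $u$ be the largest field below the nondecreasing function $\Phi\mathbf 1_{[R,1)}$. The two functions differ by at most $2/K$ in $L^1$. Inequalities (6) and (7) hold for all fields simultaneously, so they apply to this random $u$.

The field $u$ vanishes below $R$, and all charges at time $\zeta$ are at most $R$. Hence
$$H_\zeta^u=0,\qquad\sum_{k<\zeta}g_u(M_k)=\int_R^1u\tau .$$
On $[R,1)$,
$$\psi(u)+\delta u\tau=1-u+u\log(u/\Phi)\le1-u .$$
Combining (6) with (7) at $t=\zeta$ gives
$$\bar V\le R+\int_R^1(1-\Phi)+L+\xi_\zeta+2/K .$$
Moreover $\Phi=1$ on $[1,\infty)$, and $\mathbb E[\Phi(y);R\le y]=\mathbb E\gamma^{2\tau(y)}\ge G(y)^2$. Lemma 4 now gives
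$$J(\pi^\star,q)\ge\tfrac34\bar V-2/K-T\sqrt{\delta K}.$$

Let $\eta=(T^2\delta)^{1/3}$. If $\eta\le1$, the choice $K=\lceil1/\eta\rceil$ makes the error at most $(2+\sqrt2)\eta$. If $\eta>1$, the claim is trivial. Tightness is proved in Appendix D.2. ∎

## Appendix D. Counterexamples

We use four kinds of state.

- A *good* state is absorbing and pays 1.
- A *dead* state is absorbing and pays 0.
- A *$\theta$-bonus* pays $\theta/(1-\gamma)$ once and then becomes dead.
- A *$\theta$-choice* pays 0. Nature then picks any distribution over the good state and the $\theta$-bonus.

The good state has zero surplus at price 1. Hence $Q(s,1)<0$ at every choice state, whose index is therefore below 1. A state that pays 1 has index at least 1.

### D.1 Tightness in Theorems 1 and 4

Arm A pays 1 and then becomes good or dead with probability $1/2$ each. Arm B starts at the $\frac12$-choice. Assumption 1 holds.

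Every index policy pulls A first, and stays with A if it becomes good. If nature always selects the bonus, then
$$J(\pi^\star,q)\le(1-\gamma)+\tfrac12+\tfrac14 .$$

Consider instead the policy that pulls B first. If B becomes good, the policy stays with B and earns $\gamma$. Otherwise it collects the bonus and moves to A, earning at least $\gamma/2+\gamma^2/2$. Thus $V^c\ge\gamma^2$. Letting $\gamma\to1$ proves tightness. ∎

### D.2 Tightness in Theorem 5

Fix an integer $\beta\ge3$ and put $\varepsilon=1-\gamma$. There are two groups of arms.

- The first has $n=\lceil\log2/\log(1/\gamma)\rceil$ arms. Each pays 1 once and dies.
- The second has $n'=\lfloor1/(2\beta\varepsilon)\rfloor$ arms. Each first pays 0. Nature then chooses between $\beta^2$ pulls paying 1 each and a single pull paying $\beta$, after which the arm dies.

Assumption 2 holds with $T=\beta^2+1$ and $\bar r=\beta$. Arms in the second group start with index below 1, so an index policy exhausts the first group before pulling them. If nature always picks the single pull, then
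$$J(\pi^\star,q)\le1-\gamma^n+\gamma^nn'\beta\varepsilon\longrightarrow\tfrac34\qquad(\gamma\to1).$$

Now run the second group first, one arm at a time, followed by the first group. Let $w_k$ be the worst-case value with $k$ arms of the second group left. Then $w_0=1-\gamma^n\ge\frac12$, and
$$w_{k+1}=\min\big\{\gamma(1-\gamma^{\beta^2})+\gamma^{\beta^2+1}w_k,\ \gamma\beta\varepsilon+\gamma^2w_k\big\}.$$
This map is increasing in $w_k$. For $w_k\le1-1/\beta$,
$$w_{k+1}-w_k=\varepsilon\min\{\beta^2(1-w_k)-w_k,\ \beta-2w_k\}+O_\beta(\varepsilon^2)\ge\varepsilon(\beta-2)-O_\beta(\varepsilon^2).$$
It follows that
$$\liminf_{\gamma\to1}V^c\ge\frac12+\frac{\beta-2}{2\beta}=1-\frac1\beta .$$
Taking $\beta$ large proves tightness. ∎

### D.3 Proof of Theorem 2

**The model.** Arm $k\in\{1,\dots,N\}$ first pays 1. It then moves to the $(k/N)$-choice with probability $1/k$, and otherwise dies. Let $B_k$ indicate the first event, and put $S_N=\frac1N\sum_kkB_k$.

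**Step 1: the index policy.** Every index policy pulls each arm once before pulling any choice state. Nature therefore learns $S_N$ before it has to choose.

If $S_N\ge1$, nature always selects the good state, so no reward exceeds 1. Otherwise it always selects the bonus. Hence
$$J(\pi^\star,q)\le N(1-\gamma)+\mathbb E\min\{1,S_N\}.$$

**Step 2: a better policy.** Process the arms in the order $1,\dots,N$. Run each arm until it dies, and stay forever at the first good state.

As $\gamma\to1$, the worst-case value with arms $k+1,\dots,N$ remaining converges to $w_k$, where
$$w_N=0,\qquad w_{k-1}=\Big(1-\frac1k\Big)w_k+\frac1k\min\Big\{1,\frac kN+w_k\Big\}.$$
The solution is $w_k=1-k/N$. Thus $\liminf_{\gamma\to1}V^c\ge w_0=1$, and $\rho^c\le\mathbb E\min\{1,S_N\}$ for every $N$.

**Step 3: the limit.** For $\lambda>0$,
$$\mathbb Ee^{-\lambda S_N}=\prod_{k=1}^N\Big(1-\frac{1-e^{-\lambda k/N}}k\Big)\longrightarrow\exp\Big(-\int_0^1\frac{1-e^{-\lambda v}}v\,dv\Big).$$
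This is the Laplace transform of the Dickman distribution, whose density equals $e^{-\gamma_{\rm E}}$ on $[0,1]$ (Arratia et al., 2003). Therefore
$$\mathbb E\min\{1,S_N\}\longrightarrow1-e^{-\gamma_{\rm E}}\int_0^1(1-v)\,dv=1-\tfrac12e^{-\gamma_{\rm E}}.\qquad∎$$
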